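\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}

\title{Log-Concavity and Multimodality of the Cubic Sensor Filter, and a Limit to its Asymptotic Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how rarely the optimal filter is multimodal when a scalar linear Gaussian signal, started at zero, is observed in white noise through the increasing sensor $cx+\epsilon x^3$, where $c\geq0$ and $0<\epsilon\leq1$. On a fixed time interval, the conditional density is log-concave outside an event of probability at most $Ce^{-1/(C\epsilon)}$. This is sharp up to the constant. At any fixed positive time, the filter splits into any prescribed number of separated lumps, with approximately prescribed masses, with probability at least $e^{-C'/\epsilon}$. Consequently, the least mean $L^1$ error of an approximation with a bounded number of modes is $e^{-\Theta(1/\epsilon)}$. We apply these results to the expansion of the density in powers of $\epsilon$, which Kurisaki proposed as a way of capturing multimodality. For $c>0$ and each fixed order $n\geq1$, given that the truncated expansion has several modes, the true density is log-concave with probability tending to one as $\epsilon\to0$.
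\end{abstract}

\section{Introduction}
One reason for going beyond the Kalman filter is that the conditional law of a hidden state need not resemble a normal law. The most visible departure is multimodality, and approximate filters are often judged by their ability to reproduce it.

In this paper, we consider the cubic sensor model
\begin{align}\label{model}
dX_t=aX_t\,dt+dV_t,\qquad dY_t=(cX_t+\epsilon X_t^3)\,dt+dW_t,\qquad X_0=Y_0=0,
\end{align}
where $a\in\R$, $c\geq0$, $\epsilon>0$, and $V$ and $W$ are independent one-dimensional Brownian motions. Positive constant noise coefficients can be removed by rescaling $X$ and $Y$. We write $\pi_t$ for the law of $X_t$ given $\mathcal Y_t=\sigma(Y_s;s\leq t)$, and $p_t$ for its density.

\citet{K25a} expands the filter of this model in powers of $\epsilon$ around the Kalman--Bucy filter. The last section of that paper reports a multimodal first-order approximation of $p_t$ and suggests, pending a justification, that the expansion can represent complex posterior laws. The proposal is developed in \citet{K25b}. To see how far it can be taken, one has to know when the true density is multimodal. The closest earlier work falls into three groups, none of which, to our knowledge, answers this question.

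{\bf (i) Expansions and other approximations.} Finite-dimensional approximations of the weak cubic sensor go back at least to \citet{S82}. Remainder estimates in probability, recursions for the coefficients and expansions of the conditional cumulants are given in \citet{K26a,K26b,K26c}. These estimates concern typical observations and do not control the number of modes. Filters based on mixtures and exponential families are compared on cubic sensors in \citet{AB}.

{\bf (ii) Properties of the exact filter.} \citet{HMS} show that the sensor $x^3$ with a Brownian signal has no finite-dimensional filter, which does not restrict the shape of $p_t$. Small-noise filters are related to a variational problem in \citet{Hijab}, \citet{JB} and \citet{RBA}. Such logarithmic asymptotics do not give convexity of $-\log p_t$ at a positive noise level.

{\bf (iii) Preservation of log-concavity.} By \citet{Prekopa} and \citet{BL}, the heat flow with a convex potential preserves log-concavity. In our problem, however, the potential contains the term $\epsilon x^3\dot Y_t$, whose second derivative is white noise in time.

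We prove three results for \eqref{model}. Fix $t>0$, and write $e^{-\Theta(1/\epsilon)}$ for a quantity lying between $e^{-C/\epsilon}$ and $Ce^{-1/(C\epsilon)}$ for $0<\epsilon\leq1$.

First, $p_s$ is strongly log-concave for all $0<s\leq t$, except with probability at most $Ce^{-1/(C\epsilon)}$ (Theorem \ref{thm-concave}). Thus multimodality is an event beyond all orders in $\epsilon$.

Second, this cannot be improved, even if unimodality is relaxed to any bound on the number of modes. Although the signal is Gaussian and the sensor is strictly increasing, $\pi_t$ can split into arbitrarily many separated lumps, whose masses approximate any given weights. This has positive probability for every $\epsilon>0$, and probability at least $e^{-C/\epsilon}$ for $\epsilon\leq1$ (Theorem \ref{thm-lumps}). It follows that the best approximation with a bounded number of modes has mean $L^1$ error $e^{-\Theta(1/\epsilon)}$, however it is computed (Corollary \ref{cor-approx}).

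Third, for $c>0$ and small $\epsilon$, the density expansion truncated at any fixed order $n\geq1$ is multimodal with the much larger probability of at least $\exp(-C\epsilon^{-2/3})$. Its extra modes are therefore spurious with conditional probability tending to one (Theorem \ref{thm-spurious}).

The paper proceeds as follows. Section \ref{sec-theory} sets up a pathwise version of the filter. Log-concavity is proved in Section \ref{sec-concave}, and the multimodal filters are constructed in Section \ref{sec-lumps}; each proof is preceded by a heuristic outline. Section \ref{sec-application} contains the applications, and Section \ref{sec-discussion} describes what remains open.

\section{Pathwise filtering theory}\label{sec-theory}
Let $\C_T$ be the space of continuous $y:[0,T]\to\R$ with $y(0)=0$, equipped with the supremum norm $\|\cdot\|$. Let $\W_\nu$ be the law of $\sqrt\nu\,W$ on $\C_T$, and put $\Gamma(t)=E[X_t^2]=\int_0^te^{2as}ds$. Dots denote derivatives in time and primes derivatives in space.

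For $L\geq1$ and $s_0\geq0$, set
\begin{align}\label{scaling}
\ell=\frac{L}{\sqrt\epsilon},\qquad \xi_s=\frac{X_{s_0+s/L^2}}{\ell},\qquad y_s=\frac{Y_{s_0+s/L^2}-Y_{s_0}}{\ell}.
\end{align}
With new independent Brownian motions, \eqref{model} becomes
\begin{align}\label{scaled}
d\xi_s=\bar a\xi_s\,ds+\sqrt\nu\,dV_s,\qquad dy_s=h(\xi_s)\,ds+\sqrt\nu\,dW_s,\qquad h(x)=\bar cx+x^3,
\end{align}
where $(\nu,\bar a,\bar c)=(\epsilon/L^4,a/L^2,c/L^2)$. We write $E_z$ for the expectation over the signal started at $\xi_0=z$.

Following \citet{Clark}, for a continuous semimartingale $U$ and a fixed $y\in\C_T$ we define $\int_0^TU\,dy=y(T)U_T-\int_0^Ty\,dU$. Put
\begin{align*}
Z(y)=\exp\left(\frac1\nu\int_0^Th(\xi)\,dy-\frac1{2\nu}\int_0^Th(\xi)^2ds\right),\qquad
\rho_T(z,I;y)=E_z[1_I(\xi_T)Z(y)].
\end{align*}
Robustness of the cubic sensor filter was studied by \citet{S81}. We need the following quantitative form.

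\begin{lemma}\label{lem-rough}
Fix $T,\kappa>0$, and let $\nu>0$, $\bar a$ and $\bar c\geq0$ range over bounded sets. There is a locally bounded function $\vartheta$ on $[0,\infty)$, with $\vartheta(\delta)\to0$ as $\delta\to0$, such that for all $z\in\R$ and $r\in\C_T$,
\begin{align*}
E_z\left[\exp\left(\frac1\nu\int_0^Th(\xi)\,dr-\frac\kappa\nu\int_0^T\xi^6ds\right)\right]\leq e^{\vartheta(\|r\|)/\nu}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\delta=\|r\|$, $\beta=\min(\delta,\sqrt\kappa/4)$ and $D(s,x)=4\beta(s/T)x^3-r(s)h'(x)$. It\^o's formula for $\beta(s/T)\xi_s^4$ and $h(\xi_s)$ gives
\begin{align*}
\int_0^Th(\xi)\,dr-\kappa\int_0^T\xi^6ds
={}&\bigl\{r(T)h(\xi_T)-\beta\xi_T^4\bigr\}+\left\{\sqrt\nu\int_0^TD\,dV-\frac12\int_0^TD^2ds\right\}\\
&+\int_0^T\left\{\frac\beta T\xi^4+\bar a\xi D+\frac\nu2D'+\frac12D^2-\kappa\xi^6\right\}ds.
\end{align*}
The first bracket is at most $\sup_x(\delta|h(x)|-\beta x^4)$, which is finite, and is $O(\delta)$ as $\delta\to0$. The last bracket is a polynomial of degree six in $\xi$. Its leading coefficient is at most $8\beta^2-\kappa\leq-\kappa/2$, and the others are $O(\delta+\delta^2)$. It is therefore bounded above, by $O(\delta)$ when $\delta$ is small. Finally, the exponential of $1/\nu$ times the middle bracket has expectation at most one.
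\end{proof}

\begin{proposition}\label{prop-KS}
The map $y\mapsto\rho_T(z,\cdot\,;y)$ is continuous in total variation, and it is bounded on bounded sets uniformly in $z$. Suppose that in \eqref{scaled}, $\xi_0$ has law $\varpi$ and is independent of the noises, and put $\rho_T(\varpi,I;y)=\int\rho_T(z,I;y)\,\varpi(dz)$. Then the observation has density $\rho_T(\varpi,\R;y)$ with respect to $\W_\nu$, and the conditional law of $\xi_T$ is $\rho_T(\varpi,\cdot\,;y)/\rho_T(\varpi,\R;y)$.
\end{proposition}
\begin{proof}
Since $h(x)^2\geq x^6$, Lemma \ref{lem-rough} with $r=2y$ and $\kappa=1$ bounds $E_z[Z(y)^2]$ on bounded sets. As $y\mapsto Z(y)$ is continuous in probability, it is continuous in $L^1$.

The remaining assertions are the Kallianpur--Striebel formula \citep[Section 2]{K25a}, in which $y$ has law $\W_\nu$, is independent of $\xi$, and $\int h(\xi)\,dy$ is an It\^o integral. This integral agrees almost surely with the pathwise one, because both are limits in probability of the integrals against the piecewise linear interpolations of $y$.
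\end{proof}

From now on, $\pi_t$ denotes this pathwise version. It is equivalent to Lebesgue measure for $t>0$. We shall also use the inequality
\begin{align}\label{CM}
\W_\nu(A)\geq\W_\nu(A-g)^2\exp\left(-\frac1\nu\int_0^T\dot g^2ds\right)
\end{align}
for Borel sets $A\subset\C_T$ and Lipschitz $g\in\C_T$. It follows from the Cameron--Martin formula and the Cauchy--Schwarz inequality.

\section{Log-Concavity of the Filter}\label{sec-concave}
\subsection{The main theorem}
\begin{theorem}\label{thm-concave}
In the model \eqref{model}, let $T>0$ and $B\geq\max\{|a|,c,\Gamma(T)\}$. There are $\kappa_0,C>0$, depending only on $B$, such that for $0<\epsilon\leq1$ the following holds with probability at least $1-C(1+T)e^{-1/(C\epsilon)}$. For every $t\in(0,T]$, the density $p_t$ has a version for which
\begin{align*}
x\mapsto-\log p_t(x)-\kappa_0\left(\frac{x^2}{\Gamma(t)}+\epsilon x^4\right)
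\end{align*}
is convex on $\R$.
\end{theorem}

If $a<0$, then $\Gamma$ is bounded and the constants do not depend on $T$. In that case log-concavity persists, with high probability, for a time that is exponentially long in $1/\epsilon$.

\subsection{Heuristic Argument}
Take $L=1$ and $s_0=0$ in \eqref{scaling}, so that $(\nu,\bar a,\bar c)=(\epsilon,a,c)$. For smooth $y$, write the density of $\rho_t(0,\cdot\,;y)$ as $e^{-w(t,x)/\nu}$, as in \citet{FM}. The Zakai equation becomes
\begin{align}\label{HJ}
\dot w=\frac\nu2w''-\frac12(w')^2-axw'+a\nu+\frac12h^2-h\dot y.
\end{align}
The term $h^2/2$ creates convexity at a rate of at least $15x^4$, while $h\dot y$ can destroy it. Adding to $w$ the product of $h$ and a moving average of $\dot y$ removes $\dot y$ from the equation. The price is a collection of terms containing $h'$, $h''$ and $h'''$. These grow more slowly than $h$, so they should be harmless on the whole line when the moving average is small. The unknown slope $w'$ multiplies one of them, and we have to bound it first.

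\subsection{Proof of the Theorem}
Until the final proof, we fix a smooth $y\in\C_T$ and $\nu\leq1$. Constants $C,C_1,C_2,\dots$ depend only on $B$. Constants $C_y$ may also depend on $y$, $\nu$ and $T$; they serve only to justify the maximum principle. Put $\psi=1/\Gamma$, so that
\begin{align}\label{psi}
\dot\psi=-\psi^2-2a\psi,\qquad\psi\geq1/B\quad\text{on }(0,T].
\end{align}
Let $\mathcal V(s,x)=\frac12h(x)^2-h(x)\dot y(s)$. Both $\mathcal V$ and $\mathcal V''$ are bounded below by $-C_y$. By the Feynman--Kac formula and parabolic regularity, $w$ is smooth for $t>0$ and solves \eqref{HJ}.

\begin{lemma}\label{lem-apriori}
(1) On $(0,T]\times\R$ we have $|w'-\psi x|+|w''-\psi|\leq C_y\,t(1+|x|)^{30}$.\\
(2) There is $t_1>0$, independent of $t_0$, such that if $t_0=0$ or $w(t_0,\cdot)$ is convex, then $w''(t,\cdot)\geq-1$ for $t_0<t\leq\min(t_0+t_1,T)$.
\end{lemma}
\begin{proof}
(1) For $s\leq t$, write $\xi_s=k_s\xi_t+\xi^\circ_s$, where $k_s=e^{a(t-s)}\Gamma(s)/\Gamma(t)$ and the Gaussian process $\xi^\circ$ is independent of $\xi_t$. Up to a function of $t$,
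\begin{align*}
w(t,x)=\frac{\psi(t)}2x^2-\nu\log E[e^{-\Phi(x)/\nu}],\qquad\Phi(x)=\int_0^t\mathcal V(s,k_sx+\xi_s^\circ)\,ds.
\end{align*}
Let $P^x$ have density proportional to $e^{-\Phi(x)/\nu}$. Then $w'-\psi x=E^x[\Phi']$ and $w''-\psi=E^x[\Phi'']-\nu^{-1}\mathrm{Var}^x(\Phi')$, and
\[
|\Phi'|+|\Phi''|\leq C_yt(1+|x|+\|\xi^\circ\|)^5.
\]
By $\Phi\geq-C_y$ and Jensen's inequality, the density of $P^x$ is at most $\exp(C_y(1+|x|)^6)$. Hence $P^x(\|\xi^\circ\|>\lambda)\leq\exp(C_y(1+|x|)^6-\lambda^2/C_y)$. This gives $E^x[\|\xi^\circ\|^{10}]\leq C_y(1+|x|)^{30}$, and the claim follows.

(2) Say that a positive function $f$ has defect $\lambda\geq0$ if $-\nu\log f+\lambda x^2/2$ is convex. Divide $[t_0,t]$ into steps of length $\Delta$. At each step, apply the transition kernel of $\xi$ and then multiply by $e^{-\Delta\mathcal V(s,\cdot)/\nu}$, where $s$ is the current time. This replaces the time integral in the Feynman--Kac formula by a Riemann sum. By dominated convergence, the resulting densities converge pointwise to $e^{-w(t,\cdot)/\nu}$ as $\Delta\to0$.

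Marginals of log-concave functions are log-concave \citep{Prekopa}. Hence the transition kernel turns defect $\lambda$ into defect $\tilde\lambda/(1-\tilde\lambda\Gamma(\Delta))$, where $\tilde\lambda=\lambda e^{-2a\Delta}$, provided that $\tilde\lambda\Gamma(\Delta)<1$. It turns a point mass into a density of defect zero. The multiplication adds at most $C_y\Delta$. Thus, for small $\Delta$, the defect grows by at most $C_y\Delta$ per step as long as it is at most one, and we can take $t_1=1/C_y$.
\end{proof}

\begin{lemma}\label{lem-max}
Let $t_*\leq T$, and assume $w''\geq-1$ on $(0,t_*]\times\R$. Let $D$ be smooth there, with $D\leq C_yt(1+|x|)^{30}$ and
\begin{align*}
\mathcal LD:=\dot D-\frac\nu2D''+(w'+ax)D'+bD\leq0
\end{align*}
for some function $b\geq-C_y(1+|x|)$. Then $D\leq0$.
\end{lemma}
\begin{proof}
Since $w'(t,0)$ is bounded, we have $x(w'+ax)\geq-C_y(1+x^2)$. Let $H=\exp(\lambda_1t+e^{\lambda(t-t_*)}(1+x^2))$. For large $\lambda$,
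\[
\mathcal LH/H\geq\lambda_1+e^{-\lambda t_*}(1+x^2)-C_y(1+|x|),
\]
and this is positive for large $\lambda_1$. If $D$ is positive somewhere, then $D/H$ attains a positive maximum $M$ at a point with $t>0$. There $D-MH$ attains its maximum zero, so $\mathcal L(D-MH)\geq0$. This contradicts $\mathcal LD\leq0<\mathcal LH$.
\end{proof}

\begin{proposition}\label{prop-convex}
Let $R_t=\int_0^te^{-(t-s)}dy(s)$. There are $\delta,\kappa>0$, depending only on $B$, such that $\|R\|\leq\delta$ implies $w''\geq\frac\kappa2(\psi+x^2)$ on $(0,T]\times\R$.
\end{proposition}
\begin{proof}
It suffices to prove the conclusion on $(0,t_*]$, for any $t_*\leq T$, under the additional assumption that $w''\geq-1$ there. Indeed, Lemma \ref{lem-apriori}\,(2) then extends the conclusion to $(0,T]$ in steps of length $t_1$.

Put $u=w'+Rh'$ and $q=u'=w''+6Rx$. Since $\dot R=\dot y-R$, differentiating \eqref{HJ} gives $\mathcal N_1[u]=0$ and $\mathcal N_2[q]=0$, where
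\begin{align*}
\mathcal N_1[f]&=\dot f-\frac\nu2(f''-6R)+(f-Rh'+ax)(f'-6Rx)+a(f-Rh')-hh'+Rh',\\
\mathcal N_2[f]&=\dot f-\frac\nu2f''+(w'+ax)(f'-6R)+(f-6Rx)^2+2a(f-6Rx)-(hh')'+6Rx.
\end{align*}
Let $N=(\psi+x^2)^{1/2}$, and assume $\delta\leq\kappa\leq1/2$. Because $N\geq B^{-1/2}$, a lower power of $N$ is bounded by $C$ times a higher power.

(i) We first bound the slope. Let $\bar u=K(N+x)^3>0$, where $K\geq1$. Using \eqref{psi} and $\psi=(N+x)(N-x)$, we find
\[
\bar u'=\frac{3\bar u}N,\qquad|\bar u''|\leq\frac{12\bar u}{N^2},\qquad|\dot{\bar u}|\leq3(\psi+2|a|)\bar u.
\]
Since $|ax-Rh'|\leq CN^2$, it follows that
\begin{align}\label{super}
\mathcal N_1[\bar u]\geq\frac{3\bar u^2}N-C_1(\psi+N)\bar u-C_1N^3-hh',
\end{align}
with $C_1$ independent of $K$. As $\psi+N\leq CN^2$ and $|hh'|\leq CN^5$, there is $C_2$, independent of $K$, such that \eqref{super} is positive wherever $\bar u\geq C_2N^3$.

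At the other points, $N+x<\lambda N$ with $\lambda=(C_2/K)^{1/3}$, and we take $K>C_2$. Hence $x<-(1-\lambda)N$, $\psi<2\lambda N^2$ and $N^{-2}<2\lambda B$. Since $c\geq0$, we have $-hh'\geq3|x|^5$ for $x<0$. Therefore \eqref{super} is at least $\{3(1-\lambda)^5-C\sqrt\lambda\}N^5$ at these points. We fix $K$, depending only on $B$, so that this is positive.

Now $D=u-\bar u$ satisfies $\mathcal LD=\mathcal N_1[u]-\mathcal N_1[\bar u]\leq0$, with $b=\bar u'-6Rx+a$. The growth condition in Lemma \ref{lem-max} follows from Lemma \ref{lem-apriori}\,(1), $\bar u\geq\psi x$ and $|R_t|\leq C_yt$. Thus $u\leq\bar u\leq8KN^3$. The symmetry $(x,y)\mapsto(-x,-y)$ gives $u\geq-8KN^3$, and so
\begin{align}\label{slope}
|w'+ax|\leq CN^3.
\end{align}

(ii) Next, let $\underline q=\kappa N^2$. We use \eqref{psi}, \eqref{slope} and $(hh')'=c^2+12cx^2+15x^4$ to obtain
\begin{align*}
\mathcal N_2[\underline q]\leq-\kappa\psi^2-15x^4+C_3\kappa N^3|x|+C(\kappa^2+\delta)N^4.
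\end{align*}
Here $\psi^2\geq N^4/2-x^4$, and Young's inequality gives $C_3N^3|x|\leq N^4/4+Cx^4$. Hence
\begin{align*}
\mathcal N_2[\underline q]\leq\left\{-\frac\kappa4+C(\kappa^2+\delta)\right\}N^4+(C\kappa-15)x^4\leq0,
\end{align*}
if we choose first $\kappa$ and then $\delta$ small enough in terms of $B$.

The function $D=\underline q-q$ satisfies $\mathcal LD=\mathcal N_2[\underline q]-\mathcal N_2[q]\leq0$, with $b=\underline q-6Rx+w''+2a$. The growth condition follows from Lemma \ref{lem-apriori}\,(1) and
\[
\kappa N^2-\psi\leq\frac{x^2-\psi}2\leq\frac{x^4}{8\psi}\leq C_ytx^4.
\]
Lemma \ref{lem-max} yields $w''\geq\kappa N^2-6\delta N$. This is at least $\kappa N^2/2$ when $12\delta\sqrt B\leq\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-concave}]
The function $R_t=y(t)-\int_0^te^{-(t-s)}y(s)\,ds$ depends continuously on $y\in\C_T$. Suppose that $\|R\|<\delta$, and approximate $y$ uniformly by smooth paths with the same property. For these paths, $-(\log p_t)''(x)=w''(t,\sqrt\epsilon x)$, so Proposition \ref{prop-convex} gives the asserted convexity with $\kappa_0=\kappa/24$. By Proposition \ref{prop-KS}, for each $t$ the densities converge almost everywhere along a subsequence, and the limit is positive. The convexity passes to the limit.

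For the actual observation $y=\sqrt\epsilon\,Y$, we have
\[
R_t=\int_0^te^{-(t-s)}h(\sqrt\epsilon X_s)\,ds+\sqrt\epsilon\,O_t,\qquad O_t=\int_0^te^{-(t-s)}dW_s.
\]
Thus $\|R\|<\delta$ whenever $\max(\|X\|,\|O\|)\leq\delta_1/\sqrt\epsilon$, for some $\delta_1>0$ depending only on $B$. On $[j,j+1]\cap[0,T]$, write $X_s=e^{a(s-j)}(X_j+\int_j^se^{-a(u-j)}dV_u)$. Since $E[X_j^2]\leq B$, the reflection principle and a union bound give $P(\|X\|>\lambda)\leq C(1+T)e^{-\lambda^2/C}$. The same bound holds for $O$, which completes the proof.
\end{proof}

\section{Filters with Arbitrarily Many Modes}\label{sec-lumps}
\subsection{The main theorem}
\begin{theorem}\label{thm-lumps}
In the model \eqref{model}, let $t>0$ and $B\geq\max\{|a|,c,\Gamma(t),1/t\}$. Let $I_1,\dots,I_k\subset(0,\infty)$ be disjoint compact intervals of positive length, let $\alpha_1,\dots,\alpha_k>0$ have sum one, and let $0<\delta<1$. There are $L_0$ and $C$, depending only on $B$, $(I_i)$, $(\alpha_i)$ and $\delta$, such that for every $\epsilon>0$, with $\ell=L_0\max(1,\epsilon^{-1/2})$,
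\begin{align*}
P\left(\sum_{i=1}^k|\pi_t(\ell I_i)-\alpha_i|\leq\delta\right)\geq\exp\left(-C\Bigl(\epsilon+\frac1\epsilon\Bigr)\right).
\end{align*}
\end{theorem}

Finitely supported laws are weakly dense. Hence, for every fixed $\epsilon>0$ and $t>0$, each neighbourhood of each probability law on $\R$ contains an affine image of $\pi_t$ with positive probability. This includes the classical case $a=c=0$, $\epsilon=1$.

\subsection{Heuristic Argument}
We prescribe the observation only on a short window before $t$, and take $L$ large in \eqref{scaling}. Then $\nu$, $\bar a$ and $\bar c$ are all small. It is convenient to read paths backwards, so that $\omega(s)$ stands for $\xi_{T-s}$. For a bounded measurable $g$ and $\omega\in H^1[0,T]$, define
\begin{align*}
y_g(s)=\int_0^sg(T-u)\,du,\qquad\A_g(\omega)=\int_0^T\left(\frac12\dot\omega^2+\frac12\omega^6-g\omega^3\right)ds.
\end{align*}
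For an observation near $y_g$, the filter behaves like $e^{-S(x)/\nu}$, where $S(x)$ is the least value of $\A_g$ subject to $\omega(0)=x$.

If $g=0$ and $T$ is large, then $S(x)\approx x^4/4$. The minimizer is close to
\[
\varphi_x(s)=x(1+2sx^2)^{-1/2},\qquad\text{which solves }\dot\varphi_x=-\varphi_x^3.
\]
A small control $g=\eta f$ changes $S$ by about $-\eta G_f$, where
\[
G_f(x)=\int_0^\infty f(s)\varphi_x(s)^3ds.
\]
On $(0,\infty)$, this function can approximate any compactly supported continuous profile. However, its oscillations are hidden by the much larger term $x^4/4$.

To uncover them, we let the observation oscillate rapidly just before the terminal time. On average this subtracts from $S$ a multiple of $(h')^2\approx9x^4$, and we tune the multiple so that it almost cancels $x^4/4$. What remains is close to $-\eta G_f$. The generation of $(h')^2$ by a large control over a short time is borrowed from geometric control; see \citet{DN} and, for the heat equation, \citet{DPU}. Those works use several control potentials. Here only $h$ is available, and we must also show that the oscillation creates no deeper well far away.

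\subsection{Proof of the Theorem}
The first lemma is a version of the Laplace asymptotics of \citet{Hijab} and \citet{JB}, with the uniformity that we require.

\begin{lemma}\label{lem-laplace}
Fix $T$ and $g$. Let $(\nu_j,\bar a_j,\bar c_j)\to0$ with $\bar c_j\geq0$, let $y_j\to y_g$ in $\C_T$, and let $z_j\in\R$. Write $\rho_j=\rho_T(z_j,\cdot\,;y_j)$ for the corresponding measures. For every closed set $F$,
\[
\limsup_{j}\nu_j\log\rho_j(F)\leq-\inf\{\A_g(\omega);\ \omega(0)\in F\}.
\]
If $z_j\to0$, then for every open set $O$,
\[
\liminf_j\nu_j\log\rho_j(O)\geq-\inf\{\A_g(\omega);\ \omega(0)\in O,\ \omega(T)=0\}.
\]
\end{lemma}
\begin{proof}
Put
\[
\Phi_j=\int_0^T\Bigl(h(\xi)\dot y_g-\frac12h(\xi)^2\Bigr)ds,\qquad\Psi_j=\int_0^Th(\xi)\,d(y_j-y_g),\qquad\Xi=\int_0^T\xi^6ds.
\]
Let $0<\kappa\leq1/8$, $1<p\leq2$ and $1/p+1/q=1$. By H\"older's inequality,
\begin{align*}
\rho_j(F)&\leq E_{z_j}\bigl[1_F(\xi_T)e^{p(\Phi_j+\kappa\Xi)/\nu_j}\bigr]^{1/p}E_{z_j}\bigl[e^{q(\Psi_j-\kappa\Xi)/\nu_j}\bigr]^{1/q},\\
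E_{z_j}\bigl[1_O(\xi_T)e^{(\Phi_j-\kappa\Xi)/(p\nu_j)}\bigr]&\leq\rho_j(O)^{1/p}E_{z_j}\bigl[e^{(q/p)(-\Psi_j-\kappa\Xi)/\nu_j}\bigr]^{1/q}.
\end{align*}
The last factor in each line is at most $e^{o(1)/\nu_j}$ by Lemma \ref{lem-rough}. The functionals $\Phi_j$ converge uniformly on bounded sets of paths, and $\Phi_j+\kappa\Xi\leq C-\Xi/4$. Passing to subsequences, we may assume that $|z_j|\to\infty$ or $z_j\to z$.

In the first case, $\Xi\to\infty$ uniformly on the event $\{\|\sqrt{\nu_j}V\|\leq K\}$, whose complement has probability at most $2e^{-K^2/(2T\nu_j)}$. Since $K$ is arbitrary, $\nu_j\log\rho_j(\R)\to-\infty$.

In the second case, $\|\xi-z-\sqrt{\nu_j}V\|\leq o(1)(1+\|\sqrt{\nu_j}V\|)$. By Schilder's theorem, $\xi$ satisfies the large deviation principle with rate $\frac12\int\dot\phi^2ds$ on paths $\phi$ starting at $z$. We apply Varadhan's bounds for continuous functionals that are bounded above, on closed and on open sets \citep[Section 4.3]{DZ}. They give the two assertions with $\A_g$ replaced by
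\[
\int_0^T\Bigl\{\frac{\dot\omega^2}{2p}+\Bigl(\frac12-\kappa\Bigr)\omega^6-g\omega^3\Bigr\}ds\quad\text{and}\quad\int_0^T\Bigl\{\frac{p\dot\omega^2}2+\Bigl(\frac12+\kappa\Bigr)\omega^6-g\omega^3\Bigr\}ds,
\]
respectively. Both are at least $\frac14\int(\dot\omega^2+\omega^6)ds-C$, and differ from $\A_g$ by at most $(p-1+\kappa)\int(\dot\omega^2+\omega^6)ds$. Hence the infima converge as $p\to1$ and $\kappa\to0$.
\end{proof}

\begin{lemma}\label{lem-dense}
Every $\chi\in C_c((0,\infty))$ is a uniform limit on $(0,\infty)$ of functions $G_f$ with $f\in C_c((0,\infty))$.
\end{lemma}
\begin{proof}
In the variable $v=x^{-2}$, both $\chi$ and $G_f=\int f(s)(v+2s)^{-3/2}ds$ are continuous on $[0,\infty)$ and vanish at infinity. Suppose that a finite signed measure $\mu$ on $[0,\infty)$ annihilates every $G_f$. Then $\int(v+2s)^{-3/2}\mu(dv)=0$ for all $s>0$. This integral equals
\[
\frac2{\sqrt\pi}\int_0^\infty e^{-2s\lambda}\lambda^{1/2}\left(\int e^{-\lambda v}\mu(dv)\right)d\lambda.
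\]
Two applications of uniqueness for the Laplace transform give $\mu=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

Let $F_0$ be the complement in $\R$ of the union of the interiors $I_i^\circ$. The next proposition constructs $k$ wells whose depths can be adjusted separately.

\begin{proposition}\label{prop-control}
There are $T>0$, $\eta\in(0,1]$ and bounded measurable functions $g^\theta$ on $[0,T]$, affine in $\theta\in[-2,2]^k$, such that for all $\theta$ and $i$,
\begin{align}
\inf\{\A_{g^\theta}(\omega);\ \omega(0)\in I_i^\circ,\ \omega(T)=0\}&\leq-\eta(4+\theta_i)+\eta/4,\label{well-1}\\
\inf\{\A_{g^\theta}(\omega);\ \omega(0)\in I_i\}&\geq-\eta(4+\theta_i)-\eta/4,\label{well-2}\\
\inf\{\A_{g^\theta}(\omega);\ \omega(0)\in F_0\}&\geq-\eta/4.\label{well-3}
\end{align}
\end{proposition}
\begin{proof}
(i) We begin by choosing the constants. Let $\chi_i$ be the tent function supported on $I_i$, with height one at the midpoint $x_i$. By Lemma \ref{lem-dense}, choose $f_i\in C_c((0,\infty))$ with $|G_{f_i}-\chi_i|\leq1/(120k)$ on $(0,\infty)$. Put $f^\theta=\sum_i(4+\theta_i)f_i$ and $G^\theta=G_{f^\theta}$. Since $G^\theta$ is odd,
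\begin{align}\label{G}
G^\theta(x_i)\geq4+\theta_i-\frac1{20},\qquad G^\theta\leq4+\theta_i+\frac1{20}\ \text{ on }I_i,\qquad G^\theta\leq\frac1{20}\ \text{ on }F_0.
\end{align}
Let $T_1\geq1$ bound the supports of the $f_i$, and let $A=\max_\theta\int|f^\theta|ds$. Choose successively $b\in(0,1)$, $K$, $\eta\in(0,1]$ and $T_0$ with
\begin{align*}
\frac b4\max_ix_i^4\leq\frac1{20},\qquad K=\frac{4A}b,\qquad9K^4A^2T_1\eta\leq\frac1{20},\qquad T_0=\frac{20}\eta,
\end{align*}
and put $T=T_1+T_0$. For a number $\tau\in(0,1]$ to be fixed in step (iii), define
\[
m=\frac{1-b\eta}{4\tau},\qquad\bar\A^\theta(\omega)=\A_{\eta f^\theta}(\omega)-m\int_0^\tau\omega^4ds.
\]

(ii) We claim that for every $\tau$ and every path $\omega$, with $x=\omega(0)$,
\begin{align}\label{avg-lower}
\bar\A^\theta(\omega)\geq-\eta\max\{G^\theta(x),0\}-\eta/10.
\end{align}
Put $J(s)=T_0^{-2}+\frac12\int_s^T\omega^6du$. There is $\sigma\in[T_1,T]$ with $\omega(\sigma)^4/4\leq J(\sigma)$. Otherwise $-\dot J>4J^{3/2}$ on this interval, so $J^{-1/2}$ increases there by more than $2T_0$, whereas $J(T)^{-1/2}=T_0$.

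Let $e=\dot\omega+\omega^3$, $\mathcal E=\int_0^\sigma e^2ds$ and $M=\max_{[0,\sigma]}|\omega|$. Completing the square, as in \citet{Bog}, gives $\frac12\dot\omega^2+\frac12\omega^6=\frac12e^2-\frac d{ds}(\omega^4/4)$. Moreover, $\frac d{ds}\omega^4=4\omega^3(e-\omega^3)\leq e^2$, so $M^4\leq x^4+\mathcal E$. By the choice of $\sigma$,
\[
\A_0(\omega)\geq\frac{x^4}4+\frac{\mathcal E}2-T_0^{-2}\geq\frac{M^4}4+\frac{\mathcal E}4-\frac\eta{20}.
\]
Since $m\int_0^\tau\omega^4ds\leq(1-b\eta)M^4/4$, we obtain
\begin{align}\label{avg-key}
\bar\A^\theta(\omega)\geq\frac{b\eta}4M^4+\frac{\mathcal E}4-\eta\int_0^{T_1}f^\theta\omega^3ds-\frac\eta{20}.
\end{align}
If $M\geq K$, then $bM^4/4\geq AM^3$, and \eqref{avg-lower} follows. Suppose that $M<K$. As the cube is increasing, $\frac d{ds}|\omega-\varphi_x|\leq|e|$ almost everywhere. Hence $|\omega^3-\varphi_x^3|\leq3K^2\sqrt{T_1\mathcal E}$ on $[0,T_1]$. The right-hand side of \eqref{avg-key} is then at least
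\[
-\eta G^\theta(x)+\frac{\mathcal E}4-3\eta K^2A\sqrt{T_1\mathcal E}-\frac\eta{20}\geq-\eta G^\theta(x)-9K^4A^2T_1\eta^2-\frac\eta{20},
\]
which proves \eqref{avg-lower}.

(iii) Let $\omega_i$ equal $\varphi_{x_i}$ on $[0,T-1]$ and decrease linearly to zero on $[T-1,T]$. Since $\varphi_{x_i}(T-1)^2\leq1/(2T_0)$, we have $\A_0(\omega_i)\leq x_i^4/4+1/T_0$. Also, $m\int_0^\tau\omega_i^4ds\to(1-b\eta)x_i^4/4$ as $\tau\to0$. Fix $\tau$ so that the error in this limit is at most $\eta/20$ for each $i$. Then \eqref{G} gives
\begin{align}\label{avg-upper}
\bar\A^\theta(\omega_i)\leq-\eta(4+\theta_i)+\eta/5.
\end{align}

(iv) It remains to produce the quartic term by an oscillation. Let
\[
r_n(s)=\frac23\sqrt m\,\sin(2\pi ns/\tau)\,1_{[0,\tau]}(s),\qquad g_n^\theta=\eta f^\theta+\dot r_n.
\]
Then $r_n\to0$ and $\frac92r_n^2\to m1_{[0,\tau]}$ weakly-$*$ in $L^\infty$. Integration by parts gives
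\begin{align}\label{osc}
\A_{g_n^\theta}(\omega)=\int_0^T\left\{\frac12(\dot\omega+3r_n\omega^2)^2+\frac12\omega^6-\eta f^\theta\omega^3-\frac92r_n^2\omega^4\right\}ds.
\end{align}
We show that $g^\theta=g_n^\theta$ has the required properties for large $n$.

The paths $\omega_{i,n}(s)=\omega_i(s)+3\int_s^Tr_n\omega_i^2du$ vanish at $T$ and converge uniformly to $\omega_i$. Furthermore, $\dot\omega_{i,n}+3r_n\omega_{i,n}^2\to\dot\omega_i$ in $L^\infty$. Hence $\A_{g_n^\theta}(\omega_{i,n})\to\bar\A^\theta(\omega_i)$ uniformly in $\theta$, and \eqref{avg-upper} gives \eqref{well-1}.

Suppose that \eqref{well-2} or \eqref{well-3} fails for infinitely many $n$, at parameters $\theta^n$ and paths $\omega^n$. Since the $r_n$ are uniformly bounded, \eqref{osc} is at least $\frac14\int(\dot\omega^2+\omega^6)ds-C$, with $C$ independent of $n$ and $\theta$. Along a subsequence, the same inequality fails, $\theta^n\to\theta$, and $\omega^n\to\omega$ uniformly and weakly in $H^1$. Then $\dot\omega^n+3r_n(\omega^n)^2\to\dot\omega$ weakly in $L^2$, and so
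\[
\bar\A^\theta(\omega)\leq\liminf_n\A_{g_n^{\theta^n}}(\omega^n).
\]
The sets $I_i$ and $F_0$ are closed, and $\frac1{20}+\frac1{10}<\frac14$. This contradicts \eqref{G} and \eqref{avg-lower}.
\end{proof}

Laplace asymptotics determine the masses of the wells only up to factors $e^{o(1)/\nu}$. We remove this uncertainty by adjusting $\theta$ for each realization of the noise.

\begin{proof}[Proof of Theorem \ref{thm-lumps}]
Take $T$, $\eta$ and $g^\theta$ from Proposition \ref{prop-control}, and write $y^\theta=y_{g^\theta}$. For a probability measure $\varpi$ and $r\in\C_T$, put
\[
\phi_i(\theta)=\nu\log\rho_T(\varpi,I_i;y^\theta+r)\quad(1\leq i\leq k),\qquad\phi_0(\theta)=\nu\log\rho_T(\varpi,F_0;y^\theta+r).
\]
There is $\delta_0\in(0,1)$ such that, whenever $\nu,|\bar a|,\bar c,\|r\|\leq\delta_0$ and $\varpi([-\delta_0,\delta_0])\geq1/2$,
\begin{align}\label{phi}
|\phi_i(\theta)-\eta(4+\theta_i)|\leq\eta/2\quad(1\leq i\leq k),\qquad\phi_0(\theta)\leq\eta
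\end{align}
for all $\theta\in[-2,2]^k$. Indeed, $\rho_T(\varpi,I;y)$ lies between $\frac12\inf_{|z|\leq\delta_0}\rho_T(z,I;y)$ and $\sup_z\rho_T(z,I;y)$. A sequence of counterexamples with $\delta_0\to0$ has a subsequence along which $\theta$ converges, and this contradicts Lemma \ref{lem-laplace} and Proposition \ref{prop-control}.

Fix such a $\varpi$ and such parameters, with $\nu$ small. Let $A$ be the closed set of $y\in\C_T$ for which
\[
\rho_T(\varpi,\R;y)\geq1,\qquad\sum_{i=1}^k\left|\frac{\rho_T(\varpi,I_i;y)}{\rho_T(\varpi,\R;y)}-\alpha_i\right|\leq\delta.
\]
Let $\|r\|\leq\delta_0$. If $\nu|\log\alpha_i|\leq\eta/2$, then by \eqref{phi} the continuous function $\phi_i-4\eta-\nu\log\alpha_i$ is nonpositive where $\theta_i=-1$ and nonnegative where $\theta_i=1$. By the Poincar\'e--Miranda theorem, $k$ continuous functions with these signs on opposite faces of a cube have a common zero $\theta^*\in[-1,1]^k$.

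Each $\phi_i$ is convex, since $\log Z(y^\theta+r)$ is affine in $\theta$. For $i\geq1$ its oscillation on $[-2,2]^k$ is at most $5$, so it is $10$-Lipschitz on $[-3/2,3/2]^k$ for the maximum norm. Consequently, if $|\theta-\theta^*|_\infty\leq\delta\nu/100$, then
\[
e^{-\delta/10}\leq\frac{\rho_T(\varpi,I_i;y^\theta+r)}{\alpha_ie^{4\eta/\nu}}\leq e^{\delta/10},\qquad\rho_T(\varpi,F_0;y^\theta+r)\leq e^{\eta/\nu}.
\]
For small $\nu$, this implies $y^\theta+r\in A$.

Thus, for each $r$ with $\|r\|\leq\delta_0$, the set $\{\theta\in[-2,2]^k;\ y^\theta+r\in A\}$ has volume at least $(\delta\nu/50)^k$. For small $\nu$ we also have $\W_\nu(\|r\|\leq\delta_0)\geq1/2$. By Fubini's theorem, $\W_\nu(A-y^\theta)\geq\nu^k/C$ for some $\theta$. Inequality \eqref{CM} now gives
\begin{align}\label{WA}
\W_\nu(A)\geq e^{-C/\nu}.
\end{align}
Neither $C$ nor the required smallness of $\nu$ depends on $\varpi$.

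Finally, use \eqref{scaling} with $L=L_0\max(1,\sqrt\epsilon)$ and $s_0=t-T/L^2$. Then $\ell$ is as in the theorem, and $1/\nu=L_0^4\max(\epsilon,1/\epsilon)$. Choose $L_0$ so large that $s_0\geq0$, that $2\sqrt B/\ell\leq\delta_0$, and that $\nu$, $|\bar a|$ and $\bar c$ are as small as required above.

Let $\varpi$ be the law of $X_{s_0}/\ell$ given $\mathcal Y_{s_0}$. Since $P(|X_{s_0}|>2\sqrt B)\leq1/4$, Markov's inequality shows that $\varpi([-\delta_0,\delta_0])\geq1/2$ with probability at least $1/2$. On this event, apply Proposition \ref{prop-KS} conditionally on $\mathcal Y_{s_0}$. The density of $y$ is at least one on $A$, so $P(y\in A\,|\,\mathcal Y_{s_0})\geq e^{-C/\nu}$ by \eqref{WA}. As $y\in A$ implies $\sum_i|\pi_t(\ell I_i)-\alpha_i|\leq\delta$, the theorem follows.
\end{proof}

\section{Application to approximate filtering}\label{sec-application}
\subsection{Approximations with a bounded number of modes}
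Let $\mathcal M_m$ be the class of integrable functions $f$ for which $\R$ can be divided into at most $m$ intervals, on each of which $f$ is monotone. We allow $f$ to change sign. Put
\[
d_m(p)=\inf_{f\in\mathcal M_m}\int_\R|p-f|\,dx.
\]
For a suitable $m$, the class $\mathcal M_m$ contains all products of a normal density and a polynomial of given degree. The same is true of the densities whose logarithm is a polynomial of given degree and, by repeated use of Rolle's theorem, of the normal mixtures with a given number of components. Thus $d_m(p_t)$ bounds from below the error of any filter of one of these forms, whatever its dependence on the observation.

\begin{corollary}\label{cor-approx}
In the model \eqref{model}, let $t>0$, $m\geq2$, $0<\delta<1$ and $B\geq\max\{|a|,c,\Gamma(t),t,1/t\}$. There is $C$, depending only on $B$, $m$ and $\delta$, such that for $0<\epsilon\leq1$,
\begin{align*}
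e^{-C/\epsilon}\leq P\bigl(d_m(p_t)\geq1-\delta\bigr)\leq P(p_t\text{ is not log-concave})\leq Ce^{-1/(C\epsilon)}.
\end{align*}
In particular, both $P(p_t\text{ is not unimodal})$ and $E[d_m(p_t)]$ are $e^{-\Theta(1/\epsilon)}$.
\end{corollary}
\begin{proof}
We have $d_m(p_t)\leq1$, and $d_m(p_t)=0$ if $p_t$ is unimodal. In view of Theorem \ref{thm-concave}, only the first inequality needs proof. Apply Theorem \ref{thm-lumps} with $k\geq2m/\delta$, $I_i=[3i,3i+1]$, $\alpha_i=1/k$ and accuracy $\delta/4$.

Any $f\in\mathcal M_m$ is monotone on at least $k-m$ of the disjoint intervals $\ell(3i-1,3i+2)$. For such an $i$, one of the two outer thirds of the interval, say $I_i^*$, satisfies $\int_{I_i^*}f\geq\int_{\ell I_i}f$. Hence
\[
\int_{\ell I_i\cup I_i^*}|p_t-f|\,dx\geq\pi_t(\ell I_i)-\pi_t(I_i^*).
\]
On the event in Theorem \ref{thm-lumps}, the sum over these $i$ is at least $1-m/k-\delta/2\geq1-\delta$.
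\end{proof}

The constants are uniform for bounded $c\geq0$, so the corollary also covers a model with small system noise. Let $dX_t=aX_t\,dt+\sigma\,dV_t$, $X_0=0$, and $dY_t=(cX_t+X_t^3)\,dt+dW_t$, where $0<\sigma\leq1$. Then $(X/\sigma,Y)$ solves \eqref{model} with $(c,\epsilon)$ replaced by $(c\sigma,\sigma^3)$. The filter therefore fails to be unimodal with probability $e^{-\Theta(\sigma^{-3})}$.

\subsection{Spurious modes of the asymptotic expansion}
Fix $c>0$ and $t>0$. For $y\in\C_t$, let $\tilde P^y$ be the law of $\{X_s\}_{s\leq t}$ reweighted by $\exp(c\int_0^tX\,dy-\frac{c^2}2\int_0^tX^2ds)$ and normalized. This is the Gaussian smoothing law of the linear model, and its covariance does not depend on $y$. Let $n^y$ be the density of $X_t$ under $\tilde P^y$, and let $\zeta$ be $X_t$ standardized under this law. By \citet[Section 3.2]{K25a},
\[
k_s:=\mathrm{Cov}_{\tilde P^y}(X_s,\zeta)=\frac{\gamma(s)}{\sqrt{\gamma(t)}}\exp\left(\int_s^t\{a-c^2\gamma(u)\}\,du\right)>0\qquad(0<s\leq t),
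\]
where $\dot\gamma=1+2a\gamma-c^2\gamma^2$ and $\gamma(0)=0$.

When $Y=y$, the Kallianpur--Striebel formula reads
\begin{align}\label{quotient}
p_t(x)=n^y(x)\,\frac{\tilde E^y[\exp(\epsilon J_1-\epsilon^2J_2/2)\,|\,X_t=x]}{\tilde E^y[\exp(\epsilon J_1-\epsilon^2J_2/2)]},
\end{align}
where
\[
J_1=\int_0^tX^3dy-c\int_0^tX^4ds,\qquad J_2=\int_0^tX^6ds.
\]
We expand the quotient as a formal power series in $\epsilon$, with $y$ fixed, and keep the terms up to $\epsilon^n$. The result is denoted by $p_t^{[n]}$. It is also obtained by applying the expansion of \citet[Section 4.2]{K25a} to the conditional characteristic function and inverting term by term.

The variables $J_1$ and $J_2$ are polynomial functionals of a Gaussian process, of degrees four and six. Conditioning on $\zeta$ does not increase the degree. Hence $p_t^{[n]}=n^yP_n(\zeta)$ for a polynomial $P_n$ of degree at most $4n$, whose coefficients are continuous in $y$. Let $M_n^\epsilon\subset\C_t$ be the open set of observations for which $p_t^{[n]}$ has at least two local maxima with positive values.

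\begin{theorem}\label{thm-spurious}
In the model \eqref{model}, fix $a\in\R$, $c>0$, $t>0$ and $n\geq1$. There is $C$ such that for all sufficiently small $\epsilon$,
\begin{align*}
P(Y\in M_n^\epsilon)\geq\exp(-C\epsilon^{-2/3}),\qquad P(p_t\text{ is not log-concave}\,|\,Y\in M_n^\epsilon)\leq e^{-1/(C\epsilon)}.
\end{align*}
\end{theorem}
\begin{proof}
The second inequality follows from the first and Theorem \ref{thm-concave}.

(i) For $\mu\in C_c^\infty((0,t))$, define $g\in\C_t$ by $c\dot g=(a^2+c^2)\mu-\ddot\mu$. For $\Lambda\in\R$ and $r\in\C_t$, the law of $X$ under $\tilde P^{\Lambda g+r}$ is the law of $X+\Lambda\mu$ under $\tilde P^r$. To see this, replace $X$ by $X+\Lambda\mu$. Up to constants, the Cameron--Martin formula adds $-\Lambda\int(a^2\mu-\ddot\mu)X\,ds$ to the exponent, and the likelihood adds $\Lambda\int(c\dot g-c^2\mu)X\,ds$. These terms cancel.

Consider the polynomial
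\[
F(v)=\int_0^t(\mu+kv)^3\{\dot g-c(\mu+kv)\}\,ds=F(0)+F_1v+F_2v^2+F_3v^3-F_4v^4.
\]
Here $F_4=c\int k^4ds>0$, and
\[
F_1=\int_0^tk(3\mu^2\dot g-4c\mu^3)\,ds,\qquad F_2=\int_0^tk^2(3\mu\dot g-6c\mu^2)\,ds.
\]
We choose $\mu$ so that $F-F(0)$ has four distinct real roots. Take a nonzero $\chi\geq0$ in $C_c^\infty((-1,1))$, and let $\mu_i(s)=\chi((s-it/3)/b)$ for $i=1,2$. As $b\to0$,
\[
bF_1(\mu_i)\to\frac6ck_{it/3}\int\chi\dot\chi^2ds>0,\qquad bF_2(\mu_i)\to\frac3ck_{it/3}^2\int\dot\chi^2ds>0.
\]
Fix $b$ so small that these four coefficients are positive and the supports are disjoint. For $\mu=\mu_1-\beta\mu_2$, we have $F_1=F_1(\mu_1)-\beta^3F_1(\mu_2)$ and $F_2=F_2(\mu_1)+\beta^2F_2(\mu_2)>0$. At the value of $\beta$ for which $F_1=0$, the cubic $(F(v)-F(0))/v$ has three distinct real roots. A small change of $\beta$ keeps them real and distinct, and makes $F_1\neq0$, so that none of them is zero. We fix this $\mu$.

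(ii) Let $y=\Lambda g+r$, where $r\in\C_t$ is fixed and $\Lambda=\lambda\epsilon^{-1/3}$. We show that there is $\lambda\neq0$, independent of $r$, such that $y\in M_n^\epsilon$ for all small $\epsilon$. Since $p_t^{[n]}$ vanishes at infinity, it suffices to find three increasing points at which $P_n$ has signs $+,-,+$.

By (i), we can compute under $\tilde P^r$, with
\begin{align*}
J_1&=\Lambda\int_0^t(\Lambda\mu+X)^3\dot g\,ds+\int_0^t(\Lambda\mu+X)^3dr-c\int_0^t(\Lambda\mu+X)^4ds,\\
J_2&=\int_0^t(\Lambda\mu+X)^6ds.
\end{align*}
These are polynomials in $\Lambda$ whose coefficients have moments of all orders.

For $n=1$, take $\lambda=1$. We have $P_1(\zeta)=1+\epsilon(\tilde E^r[J_1|\zeta]-\tilde E^r[J_1])$. The conditional expectation is a polynomial in $(\Lambda,\zeta)$ of total degree four, with leading homogeneous part $\Lambda^4F(\zeta/\Lambda)$; the integral against $r$ contributes only to lower degrees. Since $\epsilon\Lambda^4\to\infty$,
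\[
(\epsilon\Lambda^4)^{-1}P_1(\Lambda v)\to F(v)-F(0).
\]
The limit has the required signs.

For $n\geq2$, note that adding constants to $J_1$ and $J_2$ does not change the formal series of the quotient in \eqref{quotient}. We remove their deterministic leading terms $\Lambda^4F(0)$ and $\Lambda^6\int\mu^6ds$. After this, in every $L^p$ with $p<\infty$,
\[
\epsilon J_1\to\lambda^3\left\{\int_0^t(3\mu^2\dot g-4c\mu^3)X\,ds+\int_0^t\mu^3dr\right\},\qquad\epsilon^2J_2\to0.
\]
Call the first limit $U$. It is jointly Gaussian with $\zeta$, with covariance $\theta=\lambda^3F_1$. Thus $\tilde E^r[e^{uU}|\zeta]/\tilde E^r[e^{uU}]=\exp(u\theta\zeta-u^2\theta^2/2)$. Now $P_n$ is a fixed polynomial in the conditional and unconditional joint moments of $\epsilon J_1$ and $\epsilon^2J_2$. It follows that
\begin{align}\label{hermite}
P_n(\zeta)\to\sum_{j=0}^n\frac{\theta^j}{j!}H_j(\zeta),
\end{align}
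where $H_j$ are the monic Hermite polynomials for the standard normal law. The convergence holds in $L^2$, and hence coefficientwise because the degrees are bounded. Since $H_n$ has $n\geq2$ simple real roots, it takes the signs $+,-,+$. So does the limit in \eqref{hermite}, once $\lambda$ is chosen to make $\theta$ large and positive.

(iii) By (ii) and dominated convergence, $\W_1(M_n^\epsilon-\Lambda g)\to1$. Given $X$, the observation is a Brownian motion with drift $cX+\epsilon X^3$. On the event $\{\|X\|\leq1\}$, inequality \eqref{CM} therefore gives
\begin{align*}
P(Y\in M_n^\epsilon\,|\,X)\geq\W_1(M_n^\epsilon-\Lambda g)^2\exp\left(-\int_0^t(\Lambda\dot g-cX-\epsilon X^3)^2ds\right)\geq e^{-C\Lambda^2}
\end{align*}
for small $\epsilon$. This event has a positive probability that does not depend on $\epsilon$, and $\Lambda^2=\lambda^2\epsilon^{-2/3}$.
\end{proof}

\section{Discussion}\label{sec-discussion}
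The proofs separate two scales of the observation. On a fixed time interval, the true density is log-concave whenever $\|Y\|$ is below a small constant times $\epsilon^{-1/2}$. The truncated expansion can already develop extra modes at the scale $\epsilon^{-1/3}$. For $n\geq2$, formula \eqref{hermite} explains why: the full series on its right-hand side merely translates a normal density, and truncating it creates oscillations. This scale is consistent with the threshold $\epsilon|X_t|^3\approx1$ at which \citet{K25a} observed the expansion of the mean to deteriorate. Raising the order to another fixed value does not remove the spurious modes.

Theorem \ref{thm-spurious} concerns the plain truncation, and we make no such claim for recentred or resummed expansions. Corollary \ref{cor-approx} does apply to any of them that has a bounded number of modes. It shows that, in mean $L^1$ error, allowing a fixed number of additional modes can improve on the best log-concave approximation only through the constant in the exponent.

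We have not matched the constants in the two exponents, nor evaluated them numerically. In particular, our results do not decide the shape of the true density for the single simulated path, with $\epsilon=0.2$, shown in \citet{K25a}. Determining the exact exponential rate, and treating multi-dimensional signals or other sensors, are left open.

\end{document}
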